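# Envelope Theorems with Convex Feasible Sets: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Morand, Reffett and Tarafdar conjecture that the max-min envelope formula of concave programming survives under ordinal forms of concavity. We determine how far this is true for $C^1$ programs with finitely many constraints, uniformly compact feasible sets, and the Mangasarian-Fromovitz constraint qualification. The formula holds if, near the optimal solutions, the objective is quasiconcave, each inequality constraint is quasiconvex, and the equalities are affine. If we assume only that the feasible sets are convex and the objective is quasiconcave on them, the answer depends on smoothness. A modulus of continuity $\omega$ for the gradients at the optimal solutions guarantees the formula if and only if $\int_0^1\omega(r)\,dr/r<\infty$. For every other modulus, we construct a two-good consumer problem with linear utility and convex budget sets whose value has no right derivative in income at some point. With infinitely many constraints, convexity of the feasible sets is insufficient even for quadratic data.

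# 1 Introduction

In a smooth concave program, the directional derivative of the value function can be computed even when multipliers are not unique. One differentiates the Lagrangian in the parameter, minimizes over multipliers, and maximizes over optimal solutions. Morand, Reffett and Tarafdar [18] obtain this formula under the Mangasarian-Fromovitz constraint qualification (MFCQ) in their Corollary 11. Without concavity, MFCQ gives them only upper and lower bounds, and their exact formulas for constrained problems need unique multipliers. After Corollary 11, they conjecture that an ordinal version of concavity should be enough.

The conjecture has two natural readings. In the first, the objective is quasiconcave and each constraint function is quasiconvex. In the second, the hypotheses concern only the choice problem itself: the feasible sets are convex, and preferences are convex on them. The second reading is more general. A consumer who pays the largest of several tariffs can have a convex budget set at every income even though some tariff is not quasiconvex.

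Throughout, we assume $C^1$ data, uniformly compact feasible sets, and MFCQ at the optimal solutions. Under the first reading, with the convexity hypotheses holding on a neighborhood of the optimal solutions, the conjecture is true and has a short proof. Our main result is that under the second reading it is false, and we identify exactly the smoothness that restores it.

* With finitely many constraints, the formula holds if the gradients of the data are Dini continuous at the optimal solutions (Theorem 7). Hölder continuity is more than enough. Multipliers and solutions need not be unique, and no second order or rank condition is used.
* For every modulus that violates the Dini condition, there is a consumer problem with convex budget sets, whose gradients have that modulus at the optimum, and whose value function is not directionally differentiable (Theorem 8). Its lower and upper Dini derivatives equal the two bounds that hold with no convexity at all.

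Thus, at the level of smoothness assumed in [18], convexity of the feasible sets does not allow either bound to be tightened. The equivalence concerns moduli at the optimal solutions. For moduli such as $1/\log(1/r)$, the counterexample can also be given that modulus uniformly on the plane, but we do not claim this for every non-Dini modulus.

# 2 Existing Literature

The max-min formula for convex programs is due to Gol'stein [10]; see also Bonnans and Shapiro [4, Section 4.3]. The versions in Milgrom and Segal [17], in [18], and in Marimon and Werner [16] rest on a saddle point of the Lagrangian. A quasiconcave program need not have one, and convex preferences need not have a concave representation (Kannai [13]).

For nonconvex programs, the basic bounds are those of Gauvin and Tolle [9] and Gauvin and Dubeau [7]. Exact formulas with multiple multipliers are known under constant rank conditions (Janin [12]; Guo, Lin, Ye and Zhang [11]) and under second order conditions (Gauvin and Janin [8]). Bolte, Pauwels and Traoré [3] study sensitivity without uniqueness for definable data. Our hypotheses imply none of these conditions.

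Quasiconcave programming begins with Arrow and Enthoven [2], whose gradient inequality is all we need for the first reading of the conjecture. Crouzeix [5] studies differentiability of indirect utility under a linear budget. The closest precedent for the second reading is Lasserre [15]; see also Dutta and Lalitha [6]. Lasserre shows that, under Slater and nondegeneracy conditions, the KKT conditions characterize the minimizers of a convex function over a convex set even if the differentiable functions describing the set are not convex. We ask the corresponding question for the envelope theorem, and we know of no earlier answer.

Two of our devices have classical antecedents. Correcting a barrier by a Dini integral is familiar from the boundary point lemma for elliptic equations, where the Dini condition is also a threshold (see Apushkinskaya and Nazarov [1]). Summing midpoint errors over dyadic scales, and building examples whose slopes drift slowly across scales, belong to the theory of smooth functions in the sense of Zygmund [20].

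Section 3 states the problem. Section 4 proves the formula and constructs the counterexamples. Section 5 applies the results to differentiability and to kinked objectives. The appendix collects terminology.

# 3 Quasiconcave Optimization Problems

We study

$$V(s)=\max_{a\in D(s)}f(a,s),\qquad D(s)=\{a\in A\mid g(a,s)\le 0,\ h(a,s)=0\},\tag{3.0.1}$$

where $g=(g^1,\dots,g^p)$ and $h=(h^1,\dots,h^q)$. The set of optimal solutions is $A^*(s)$. Subscripts 1 and 2 denote derivatives in the action and the parameter. At a feasible point, $I$ is the set of indices with $g^i=0$.

**Definition 1** *A feasible point satisfies MFCQ if the vectors $h^j_1$ are linearly independent and some $y$ has $h_1y=0$ and $g^i_1y<0$ for all $i\in I$.*

Fix a parameter $s$.

*Assumption 1: $A\subset\mathbf R^n$ is open and convex, the parameter space $S\subset\mathbf R^m$ is open, and $f,g,h$ are $C^1$ on $A\times S$.*

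*Assumption 2: For $s'$ near $s$, the sets $D(s')$ are nonempty and lie in one compact subset of $A$. MFCQ holds at every $a^*\in A^*(s)$.*

Sign restrictions are included among the constraints, so corner solutions are allowed.

**Definition 2** *A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ that vanishes only at $0$. It is Dini if $\int_0^1\omega(r)\,dr/r<\infty$. A map $u$ has modulus $\omega$ at $z_0$ if $|u(z)-u(z_0)|\le C\omega(|z-z_0|)$ for some $C$ and all $z$ near $z_0$. It is Dini continuous at $z_0$ if it has a Dini modulus there.*

## 3.1 Differential Bounds

Let $L=f-\lambda^Tg-\mu^Th$. The set $K(a^*,s)$ of KKT multipliers consists of the pairs $(\lambda,\mu)$ with $\lambda\ge0$, $\lambda^Tg=0$ and $L_1=0$ at $(a^*,s)$. We use the following result of Gauvin and Dubeau [7], which is the smooth case of Lemma 6 in [18].

**Proposition 3** *Under Assumptions 1 and 2, $V$ is Lipschitz near $s$, and $K(a^*,s)$ is nonempty and compact for each $a^*\in A^*(s)$. For every direction $d$,*

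$$\sup_{a^*\in A^*(s)}\ \min_{K(a^*,s)}L_2\cdot d\ \le\ D_+V(s;d)\ \le\ D^+V(s;d)\ \le\ \sup_{a^*\in A^*(s)}\ \max_{K(a^*,s)}L_2\cdot d.$$

We also use Robinson's error bound [19]. If MFCQ holds at $a^*\in D(s)$, then for $a$ near $a^*$,

$$\operatorname{dist}(a,D(s))\le C\big(|\max\{g(a,s),0\}|+|h(a,s)|\big).\tag{3.1.1}$$

# 4 Differentiability of the Value Function

When the parameter moves by $t$, the optimal solution may move by much more than $t$. The remainders in first order expansions of the data then need not be $o(t)$. We show that convexity bounds them on the side that matters.

## 4.1 A Comparison Lemma

The first lemma turns concavity in one variable into approximate concavity along the diagonal. It is here that the number of constraints must be finite.

**Lemma 4** *Let $\varphi_1,\dots,\varphi_p$ be $C^1$ on $[0,1]^2$ and let $F=\min_i\varphi_i$. Suppose that $F(\cdot,t)$ is concave for every $t$, that $F(0,0)\ge0$, and that $F(1,1)\ge0$. Suppose also that $|\partial_t\varphi_i|\le M$ and*

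$$|\partial_t\varphi_i(x,t)-c_i|\le\eta(x)\qquad(0\le t\le x,\ x>0),$$

*where $|c_i|\le M$, $\eta$ is positive and nondecreasing, and $\Omega=\int_0^1\eta(r)\,dr/r<\infty$. Then, for $0<\varepsilon\le 1/2$ and $0\le x\le1$,*

$$F(x,x)\ge-\big(8M\varepsilon+256p^2\Omega/\varepsilon\big)\,x.$$

**Proof.** Relabel so that $c_1\ge\dots\ge c_p$. Divide $[1-\varepsilon,1]$ into consecutive closed intervals $J_1,\dots,J_p$ of length $\varepsilon/p$. Let $\chi$ be continuous, with slope $c_i$ on $J_i$ and $\chi(1)=0$. Then $\chi$ is concave, $|\chi|\le M\varepsilon$, and $\chi(\rho)-c_i\rho$ is maximal on $J_i$.

Let $T$ be the triangle $0\le x\le1$, $(1-\varepsilon)x\le t\le x$. On $T$, put $\Psi(x,t)=x\chi(t/x)$, with $\Psi(0,0)=0$. This function is continuous, and it is linear on each sector $\{t/x\in J_i\}$. With $\xi=\varepsilon/(4p)$, define

$$B(x)=\frac{16\varepsilon}{\xi^2}\int_0^1\min\{x,r\}\,\frac{\eta(r)}{r}\,dr,\qquad H=F-\Psi+B+8M\varepsilon x.$$

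Since $\Psi(x,x)=0$ and $B(x)\le256p^2\Omega x/\varepsilon$, it suffices to show that $H\ge0$ on $T$.

We have $H(0,0)\ge0$. If $(x,t)\in T$ and $x\ge1-\varepsilon$, then $t\ge1-2\varepsilon$, and concavity gives

$$F(x,t)\ge xF(1,t)+(1-x)F(0,t)\ge-3M\varepsilon.$$

Hence $H\ge0$ at these points too. Suppose that $H$ has a negative minimum $H_0$, attained at $(x_0,t_0)$. Then $0<x_0<1-\varepsilon$.

Choose $i$ with $F=\varphi_i$ at $(x_0,t_0)$. Let $\rho_i$ be the midpoint of $J_i$, and put $t_1=\rho_ix_0$. Since $F\le\varphi_i$ and $|t_1-t_0|\le\varepsilon x_0$,

$$F(x_0,t_1)-F(x_0,t_0)\le c_i(t_1-t_0)+\varepsilon x_0\eta(x_0).$$

The maximality property of $\chi$ gives $\Psi(x_0,t_1)-\Psi(x_0,t_0)\ge c_i(t_1-t_0)$. Therefore

$$H(x_0,t_1)\le H_0+\varepsilon x_0\eta(x_0).\tag{4.1.1}$$

Now let $x_\pm=(1\pm\xi)x_0$. We have $x_+\le1$ and $|t_1/x_\pm-\rho_i|\le2\xi=\varepsilon/(2p)$. Thus both points $(x_\pm,t_1)$ lie in the $i$th sector of $T$. Between them, $\Psi$ is linear and $F$ is concave, so

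$$\begin{aligned}H(x_0,t_1)-H_0&\ge B(x_0)-\tfrac12\big(B(x_+)+B(x_-)\big)\\&\ge\frac{8\varepsilon}{\xi^2}\int_{x_0}^{x_+}(x_+-r)\frac{\eta(r)}r\,dr\ \ge\ 2\varepsilon x_0\eta(x_0).\end{aligned}$$

The last step uses $\eta(r)/r\ge\eta(x_0)/(2x_0)$. This contradicts (4.1.1). ■

## 4.2 Linearizing the Constraints and the Objective

In the next proposition the parameter is a scalar $t$. Derivatives written without arguments are evaluated at $(a^*,0)$.

**Proposition 5** *Let $g,h$ be $C^1$, and let $a^*\in D(0)$ satisfy MFCQ. Suppose that either*

*(i) near $a^*$, each $g^i(\cdot,0)$ is quasiconvex and $h(\cdot,0)$ is affine, or*

*(ii) $D(t)$ is convex for all small $t\ge0$, and the derivatives of $g$ and $h$ are Dini continuous at $(a^*,0)$.*

*If $t_k\downarrow0$, $a_k\in D(t_k)$ and $a_k\to a^*$, then*

$$h_1(a_k-a^*)+t_kh_2=o(t_k),\tag{4.2.1}$$

$$g^i_1(a_k-a^*)+t_kg^i_2\le o(t_k),\qquad i\in I.\tag{4.2.2}$$

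**Proof.** Take $a^*=0$. By (3.1.1), there are $b_k\in D(0)$ with $|a_k-b_k|=O(t_k)$. In either case $h(\cdot,0)$ vanishes on the segment $[0,b_k]$ for large $k$, so $h_1b_k=0$. Moreover,

$$0=h(a_k,t_k)-h(b_k,0)=h_1(a_k-b_k)+t_kh_2+o(t_k).$$

This proves (4.2.1). For (4.2.2), we may assume that $I$ is nonempty.

*Case (i).* Fix $i\in I$ and $\varepsilon>0$. By MFCQ, some $v$ has $g^i_1v=1$. Put $a_k'=a_k+t_k(g^i_2-\varepsilon)v$. For large $k$,

$$g^i(a'_k,0)=g^i(a_k,t_k)-\varepsilon t_k+o(t_k)<0=g^i(0,0).$$

Quasiconvexity gives $g^i_1a'_k\le0$, that is, $g^i_1a_k+t_kg^i_2\le\varepsilon t_k$.

*Case (ii).* Let $Z=\ker h_1$, and write $a=z+e$ with $z\in Z$ and $e\in Z^\perp$. By the implicit function theorem, there are balls $U\subset Z$ and $U'\subset Z^\perp$ about $0$ such that, for small $t$, the zeros of $h(\cdot,t)$ in $U+U'$ are exactly the points $z+e(z,t)$, $z\in U$. The function $e$ is $C^1$. We take the balls small enough that constraints outside $I$ remain slack.

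Put $\gamma^i(z,t)=g^i(z+e(z,t),t)$. The set

$$Q(t)=\{z\in U\mid\gamma^i(z,t)\le0,\ i\in I\}$$

is the projection of $D(t)\cap(U+U')$ on $Z$. It is therefore convex for small $t\ge0$.

Let $y\in Z$ be the MFCQ direction. Since $e_1(0,0)=0$, we have $\gamma^i_1y=g^i_1y<0$. The implicit function theorem gives $C^1$ functions $\varphi_i$ with $\varphi_i(0,0)=0$ such that, for small $(z,t,\tau)$,

$$\gamma^i(z-\tau y,t)\le0\iff\tau\le\varphi_i(z,t).$$

Let $F=\min_{i\in I}\varphi_i$. Locally, $\tau\le F(z,t)$ if and only if $z-\tau y\in Q(t)$. Hence $F(\cdot,t)$ is concave on a fixed small ball, for all small $t\ge0$.

The derivative of $\varphi_i$ is a smooth function of the derivatives of $g$ and $h$, evaluated at a point within $O(|z|+t)$ of $(0,0)$. So there is a Dini modulus $\omega$ with

$$|\partial_t\varphi_i(z,t)-\partial_t\varphi_i(0,0)|\le C\omega(|z|+t).$$

Write $a_k=z_k+e_k$ and $\rho_k=|z_k|+t_k$. Feasibility gives $F(z_k,t_k)\ge0$. Apply Lemma 4 to the functions

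$$(x,u)\mapsto\varphi_i(xz_k,ut_k)/t_k,\qquad i\in I,$$

with $c_i=\partial_t\varphi_i(0,0)$ and $\eta(x)=C\omega(x\rho_k)$. The constant $M$ does not depend on $k$. Divide the conclusion by $x$ and let $x\downarrow0$. For each $i\in I$, we obtain

$$\frac{\nabla\varphi_i(0,0)\cdot(z_k,t_k)}{t_k}\ge-8M\varepsilon-\frac{256p^2C}{\varepsilon}\int_0^{\rho_k}\frac{\omega(r)}r\,dr.$$

Let $k\to\infty$ and then $\varepsilon\downarrow0$. Since $\nabla\varphi_i(0,0)$ is a negative multiple of $\nabla\gamma^i(0,0)$, it follows that

$$g^i_1\big(z_k+t_k\,\partial_te(0,0)\big)+t_kg^i_2\le o(t_k).$$

Finally, $h_1\partial_te(0,0)=-h_2$, and $h_1$ is injective on $Z^\perp$. Thus (4.2.1) gives $e_k=t_k\,\partial_te(0,0)+o(t_k)$, and (4.2.2) follows. ■

For the objective, we need information at one parameter value only.

**Proposition 6** *Let $a^*$ maximize a $C^1$ function $f$ on a set $D$. Suppose that either (i) $f$ is quasiconcave near $a^*$, or (ii) $D$ is convex, $f$ is quasiconcave on $D$, and $\nabla f$ is Dini continuous at $a^*$. Then, as $b\to a^*$ in $D$,*

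$$-\nabla f(a^*)(b-a^*)\le(1+o(1))\big(f(a^*)-f(b)\big).$$

**Proof.** Take $a^*=0$, and put $\Delta=f(0)-f(b)\ge0$.

*Case (i).* The claim is immediate if $\nabla f(0)=0$. Otherwise choose $v$ with $\nabla f(0)v=1$. For $\varepsilon>0$ and small $b$, we have $f(b+(1+\varepsilon)\Delta v)\ge f(0)$. Quasiconcavity gives $\nabla f(0)b+(1+\varepsilon)\Delta\ge0$.

*Case (ii).* The claim is immediate if $\nabla f(0)b\ge0$ throughout $D$. Otherwise there is $y$ with $\nabla f(0)y=-1$ and $\tau y\in D$ for small $\tau\ge0$.

Put $b_j=2^{-j}b$ and $\Delta_j=f(0)-f(b_j)$, so that $0\le\Delta_j=O(|b_j|)$. For a Dini modulus $\omega$ and a constant $C$ independent of $j$ and of small $b$,

$$|\nabla f(a)y+1|\le\eta_j:=C\omega(|b_j|)\quad\text{whenever }|a|\le|b_j|+\Delta_j|y|.$$

Let $\tau=\Delta_j/(1+\eta_j)$. Then $f(\tau y)\ge f(b_j)$. Quasiconcavity at the midpoint of $\tau y$ and $b_j$ gives $f(b_{j+1}+\tau y/2)\ge f(b_j)$. Consequently,

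$$\Delta_{j+1}\le\Delta_j-(1-\eta_j)\tau/2\le(1+2\eta_j)\Delta_j/2.$$

Hence $-\nabla f(0)b=\lim_j2^j\Delta_j\le\Delta\exp(2\sum_j\eta_j)$. The sum is at most a constant times $\int_0^{2|b|}\omega(r)\,dr/r$, which tends to $0$ with $b$. ■

## 4.3 Directional Differentiability

**Theorem 7** *Let Assumptions 1 and 2 hold. Suppose that the constraints satisfy one of the following:*

*(C1) near each $a^*\in A^*(s)$, every $g^i(\cdot,s)$ is quasiconvex and $h(\cdot,s)$ is affine;*

*(C2) $D(s')$ is convex for all $s'$ near $s$, and the derivatives of $g$ and $h$ are Dini continuous at $(a^*,s)$ for each $a^*\in A^*(s)$.*

*Suppose that the objective satisfies one of the following:*

*(O1) $f(\cdot,s)$ is quasiconcave near each $a^*\in A^*(s)$;*

*(O2) $D(s)$ is convex, $f(\cdot,s)$ is quasiconcave on it, and $f_1(\cdot,s)$ is Dini continuous at each $a^*\in A^*(s)$.*

*Then, in every direction $d$,*

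$$V'(s;d)=\max_{a^*\in A^*(s)}\ \min_{(\lambda,\mu)\in K(a^*,s)}L_2(a^*,s,\lambda,\mu)\cdot d.\tag{4.3.1}$$

**Proof.** Restrict the parameter to $s+td$, and write $t$ for it. Choose $t_k\downarrow0$ along which $(V(t_k)-V(0))/t_k$ tends to $D^+V(s;d)$, and choose $a_k\in A^*(t_k)$. After passing to a subsequence, $a_k\to a^*$. Continuity of $V$ gives $a^*\in A^*(0)$.

By (3.1.1), choose $b_k\in D(0)$ with $|a_k-b_k|=O(t_k)$. Then

$$V(t_k)=f(b_k,0)+f_1(a_k-b_k)+t_kf_2+o(t_k).$$

Since $V$ is Lipschitz, this shows that $V(0)-f(b_k,0)=O(t_k)$. Proposition 6 now gives $f(b_k,0)-V(0)\le f_1(b_k-a^*)+o(t_k)$. Therefore

$$V(t_k)-V(0)\le f_1(a_k-a^*)+t_kf_2+o(t_k).$$

For any multiplier at $a^*$, substitute $f_1=\lambda^Tg_1+\mu^Th_1$ and apply Proposition 5. The right side is then at most $t_k(f_2-\lambda^Tg_2-\mu^Th_2)+o(t_k)$. In the original notation,

$$D^+V(s;d)\le\min_{K(a^*,s)}L_2\cdot d.$$

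Together with the lower bound in Proposition 3, this proves (4.3.1) and shows that $a^*$ attains the maximum. ■

The pair (C1), (O1) settles the first reading of the conjecture. The pair (C2), (O2) settles the second under Dini continuity.

In (C2), the proof uses convexity only along the ray $s+td$, $t\ge0$. Convexity of $D(s)$ alone would not do. For example, maximize $z$ subject to $-1\le z\le\min\{x^2,\,t-x^4\}$. The feasible set is convex at $t=0$, and the right side of (4.3.1) is $0$ for $d=1$, but $V'(0;1)=1$.

## 4.4 Necessity of the Dini Condition

Corollary 11 of [18] is illustrated there by a consumer with utility $a_1+a_2$ who pays the largest of several affine tariffs. We keep that utility and allow the tariffs to bend.

**Theorem 8** *Let $\omega$ be a modulus that is not Dini. There are $C^1$ functions $g^1,g^2,g^3$ on $\mathbf R^2$, with positive partial derivatives, such that the problem*

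$$V(s)=\max\{a_1+a_2\mid a\ge0,\ g^i(a)\le s,\ i=1,2,3\},\qquad s>1,$$

*has the following properties.*

*(a) The function $\max_ig^i$ is quasiconvex on $\mathbf R^2$. Every budget set is nonempty, compact and convex, and MFCQ holds at all its points.*

*(b) At $s=2$, the unique solution is $a^*=(1,1)$, and each $\nabla g^i$ has modulus $\omega$ at $a^*$.*

*(c) The values of $L_2$ on $K(a^*,2)$ form the interval $[1,2]$, while*

$$D_+V(2;1)=1,\qquad D^+V(2;1)=2.$$

*(d) If, in addition,*

$$\limsup_{r\downarrow0}\int_r^{\omega(r)}\frac{\omega(\tau)}\tau\,d\tau=\infty,\tag{4.4.1}$$

*the tariffs can be chosen so that $|\nabla g^i(a)-\nabla g^i(a')|\le C\omega(|a-a'|)$ for all $a,a'$.*

Condition (4.4.1) holds, for instance, if near zero $\omega(r)$ equals $1/\log(1/r)$ or $1/(\log(1/r)\log\log(1/r))$.

The construction tilts one face of the budget set back and forth as income falls to 2. Divergence of the Dini integral leaves room for infinitely many such tilts.

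**Proof.** *Step 1: choice of scales.* Put $w(\tau)=\omega(\tau)$ if (4.4.1) holds, and $w(\tau)=\omega(\tau/\beta)$ otherwise. We claim that for every $\delta\in(0,1)$ there are $\beta>0$ and $0<r<R$ with

$$\beta\le\delta\omega(r),\qquad R=\delta\beta,\qquad\Lambda:=\int_r^R\frac{w(\tau)}\tau\,d\tau\ge\frac1\delta.\tag{4.4.2}$$

Under (4.4.1), take $\beta=\delta\omega(r)$. Replacing the upper limit $\omega(r)$ by $R=\delta^2\omega(r)$ changes the integral by at most $2\log(1/\delta)$. So a suitable $r$ exists.

Otherwise, choose $r'<\delta$ with $\int_{r'}^\delta\omega(\tau)\,d\tau/\tau\ge1/\delta$, and put $r=r'\beta$. Since $\omega$ is concave and not Dini, $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$. Thus $\beta\le\delta\omega(r'\beta)$ for small $\beta$, which proves the claim.

*Step 2: one tilt.* Fix three auxiliary functions.

* $\vartheta:\mathbf R\to[0,1]$ is smooth, has compact support in $(0,1)$, and attains the value $1$.
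* $\kappa:\mathbf R\to[0,\infty)$ is smooth and convex, vanishes exactly on $(-\infty,1/8]$, and has slope $1$ on $[1/4,\infty)$. In particular, $\kappa(u)\ge u-1/4$.
* $N:\mathbf R^2\to[0,\infty)$ is positively homogeneous of degree one, is smooth and positive off the origin, satisfies $N(u,t)\le|(u,t)|$, and equals $t$ when $0\le u\le2t$.

In this step, constants $C\ge1$ depend only on these three functions. Given an integer $k\ge1$ and numbers as in (4.4.2), put

$$\Theta_k(\tau)=k\,\vartheta\Big(\frac1\Lambda\int_r^\tau\frac{w(\rho)}\rho\,d\rho\Big)\quad\text{on }[r,R],$$

and $\Theta_k=0$ elsewhere. Define

$$E_k(x,t)=\beta x\,\Theta_k\big(N(\beta x,t)\big),\qquad\psi_k(x)=r\,\kappa(\beta x/r).$$

These functions are $C^1$, and they satisfy

$$E_k(x,t)=\beta\,\Theta_k(t)\,x\qquad\text{if }x\ge0\text{ and }\psi_k(x)\le t.\tag{4.4.3}$$

Indeed, $u=\beta x$ then satisfies $u\le t+r/4$. If $u\le2t$, then $N(u,t)=t$. Otherwise $0\le t<r/4$ and $u<r/2$, so $N(u,t)<r$ and both sides vanish.

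We now estimate derivatives. Since $w\le1$ and $0\le w'(\tau)\le w(\tau)/\tau$ almost everywhere, $\Theta_k'$ is Lipschitz and

$$\tau|\Theta_k'(\tau)|+\tau^2|\Theta_k''(\tau)|\le Ck\delta\,w(\tau)\quad\text{almost everywhere}.$$

Write $N$ for $N(\beta x,t)$. Wherever $\nabla E_k\ne0$, we have $r\le N\le|(x,t)|$ and $|\beta x|\le CN$. At such points,

$$|\partial_xE_k|\le Ck\beta\le Ck\delta\,\omega(N),\qquad|\partial_tE_k|\le Ck\delta\,\frac{|\beta x|}N\,w(N).\tag{4.4.4}$$

In both cases $w(N)\le\omega(N/\beta)$, and concavity gives $(|\beta x|/N)\,\omega(N/\beta)\le C\omega(|x|)$. Hence

$$|\nabla E_k(x,t)|\le Ck\delta\,\omega(|(x,t)|).\tag{4.4.5}$$

Also, $0\le\psi_k'\le\beta\le\delta\omega(r)$ and $0\le\psi_k''\le C\delta\omega(r)/r$. It follows that

$$|\psi_k'(x)-\psi_k'(x')|\le C\delta\,\omega(|x-x'|).\tag{4.4.6}$$

Suppose now that (4.4.1) holds, so that $w=\omega$. Then (4.4.4) gives $|\nabla E_k|\le Ck\delta\omega(N)$. Differentiating once more shows that $\nabla E_k$ has local Lipschitz constant at most $Ck\delta\omega(N)/N$. Take two points $P,P'$ at distance $\ell$. If $N\le\ell$ somewhere on the segment between them, then $N\le C\ell$ at both points, and we use the first bound. Otherwise we use the second, with $\omega(N)/N\le\omega(\ell)/\ell$. In either case,

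$$|\nabla E_k(P)-\nabla E_k(P')|\le Ck\delta\,\omega(|P-P'|).\tag{4.4.7}$$

*Step 3: summing the tilts.* For $k=1,2,\dots$, choose $\delta_k$, and then $\beta_k,r_k,R_k$ as in Step 1, so that

$$Ck\delta_k\le2^{-k-2},\qquad\delta_{k+1}<r_k/8.$$

Here $C$ is the largest constant in Step 2. The intervals $[r_k,R_k]$ are disjoint and tend to $0$, and $\beta_{k+1}\le\beta_k/2$. Put

$$E=\sum_kE_k,\qquad\psi=\sum_k\psi_k,\qquad\sigma=\sum_k\beta_k\Theta_k.$$

By (4.4.5) and (4.4.6), $E$ and $\psi$ are $C^1$. Their derivatives vanish at the origin and have modulus $\omega$ there. Under (4.4.1), they have modulus $\omega$ uniformly, by (4.4.6) and (4.4.7).

We also have $|\nabla E|\le1/4$, $E(0,t)=0$ and $0\le\sigma\le1/4$. The function $\psi$ is convex and vanishes for $x\le0$. It is positive for $x>0$, because $r_k/\beta_k\to0$.

Define

$$F(x,t)=\min\{t-\psi(x),\ E(x,t),\ x/2\}.$$

We claim that, on the whole plane,

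$$F(x,t)=\min\{t-\psi(x),\ \sigma(t)x,\ x/2\}.\tag{4.4.8}$$

If $x<0$, both middle terms are at least $x/2$. If $x\ge0$ and $\psi(x)>t$, both are nonnegative while the first term is negative. In the remaining case they are equal, by (4.4.3). This proves (4.4.8), so $F(\cdot,t)$ is concave for every $t$.

*Step 4: the tariffs.* The map $t\mapsto t+E(x,t)$ has derivative between $3/4$ and $5/4$. Let $G(x,\cdot)$ be its inverse. Then $G$ is $C^1$ and Lipschitz, $G(0,0)=0$, and

$$\nabla G(x,z)=\frac{(-\partial_xE,\ 1)}{1+\partial_tE}\quad\text{evaluated at }(x,G(x,z)).$$

Thus $\nabla G$ inherits the pointwise or uniform modulus of $\nabla E$. With $x=a_1-1$, $z=a_1+a_2-2$ and $t=s-2$, put

$$g^1=2+\tfrac12\big(z+\psi(x)\big),\qquad g^2=2+G(x,z),\qquad g^3=2+z-\tfrac12x.$$

These functions have positive partial derivatives in $a$, and they have the regularity asserted in (b) and (d). By construction,

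$$\max_ig^i(a)\le s\iff z\le t+F(x,t).\tag{4.4.9}$$

Concavity of $F(\cdot,t)$ shows that $\max_ig^i$ is quasiconvex. The budget sets are bounded because $z\le2t$ on them. For $s>1$, all tariffs are slack at $a=0$. At a feasible point $a\ne0$, the direction $-a+\varepsilon(1,1)$ satisfies MFCQ for small $\varepsilon>0$, and at $a=0$ the direction $(1,1)$ does. This proves (a).

Since $F(0,0)=0$ and $F(x,0)<0$ for $x\ne0$, the unique solution at $s=2$ is $(1,1)$. This completes (b).

*Step 5: the value function.* At $(1,1)$, the tariff gradients are $(\frac12,\frac12)$, $(1,1)$ and $(\frac12,1)$. The multipliers are therefore the nonnegative vectors with $\lambda_3=0$ and $\lambda_1/2+\lambda_2=1$. So $L_2=\lambda_1+\lambda_2$ ranges over $[1,2]$.

For small $t\ge0$, let $W(t)=\max_xF(x,t)$. Then $0\le W(t)\le t$. Every maximizer has $x\ge0$ and $\psi(x)\le t$, so it is close to $0$ and the sign restrictions are slack. Thus

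$$V(2+t)=2+t+W(t).$$

Since $\sigma(r_k)=0$, equation (4.4.8) gives $W(r_k)=0$.

Next choose $t_k\in(r_k,R_k)$ with $\Theta_k(t_k)=k$, and put $x_k=t_k/(k\beta_k)$. Then $\sigma(t_k)x_k=t_k\le x_k/2$. For $j<k$ we have $x_k\le\delta_k<r_j/8$, so $\psi_j(x_k)=0$. Therefore

$$\psi(x_k)\le\sum_{j\ge k}\beta_jx_k\le2t_k/k,\qquad W(t_k)\ge(1-2/k)\,t_k.$$

The lower and upper limits of $W(t)/t$ are thus $0$ and $1$. This proves (c). ■

Theorems 7 and 8 together give the threshold.

**Corollary 9** *Fix a modulus $\omega$. Consider all programs that satisfy Assumptions 1 and 2 at $s$, have convex feasible sets for parameters near $s$, have an objective that is quasiconcave on these sets, and whose data have derivatives with modulus $\omega$ at $(a^*,s)$ for each $a^*\in A^*(s)$. The following are equivalent: (i) $\omega$ is Dini; (ii) formula (4.3.1) holds for every such program; (iii) every such program has a value function that is directionally differentiable at $s$.*

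## 4.5 Infinitely Many Constraints

For convex constraint functions, the max-min formula extends to compact families of constraints [4]. When only the feasible sets are convex, it does not, however smooth the constraints are.

**Example:** (*Quadratic constraints.*) On $[0,1]^2$, let

$$G_0=xt^{2/3}-t^{4/3}-\tfrac12x^2,\qquad G_1=t-x^3-\tfrac12x^2,\qquad G=\min\{G_0,G_1\}.$$

Both pieces are concave. For $G_0$, the second $x$-derivative is $-1$ and the Hessian determinant is $\frac29xt^{-4/3}\ge0$. Completing the square shows that $G_0\le0$.

Where $G_0\le G_1$, we have $x^3\le2t$, so $\nabla G_0$ is bounded there. The tangent planes of the active pieces at interior points therefore form a bounded family. Let $\mathcal L$ be its closure together with the zero function. Then $\mathcal L$ is a compact set of affine functions, and $G=\min_{\ell\in\mathcal L}\ell$.

Maximize $z$ subject to $0\le x\le1$, $z\ge-2$, and

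$$z\le\tfrac12x^2+\ell(x,t)\qquad(\ell\in\mathcal L).$$

For $t\in[0,1]$, these constraints say that $z\le\min\{xt^{2/3}-t^{4/3},\,t-x^3\}$, so the feasible set is compact and convex. At $t=0$, the unique solution is $(0,0)$. For large $C$, the direction $(1,-C)$ satisfies the MFCQ inequalities there, uniformly in $\ell$.

A unit multiplier on the constraint $\ell=0$ satisfies the KKT conditions and has $L_2=0$. The max-min formula would therefore give $V'(0;1)\le0$. But the choice $x=t^{1/3}/2$ gives $V(t)\ge t/2-t^{4/3}$, so $D_+V(0;1)\ge1/2$.

# 5 Applications

## 5.1 Differentiability and the Strict Constraint Qualification

Theorem 14 of [18] obtains a classical envelope theorem for strictly quasiconcave programs under the strict Mangasarian-Fromovitz qualification (SMFCQ). By Kyparisis [14], that condition is equivalent to uniqueness of the multiplier. We can now say exactly how far it can be weakened for differentiability at a point.

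**Corollary 10** *Under the hypotheses of Theorem 7, suppose that $A^*(s)=\{a^*\}$. Then $V$ is differentiable at $s$ if and only if $L_2$ is constant on $K(a^*,s)$. If the vectors $g^i_2$, $i\in I$, and $h^j_2$ are linearly independent, this holds if and only if SMFCQ holds.*

**Proof.** By Theorem 7, $V'(s;d)=\min_{K(a^*,s)}L_2\cdot d$. This is linear in $d$ exactly when $L_2$ is constant on $K(a^*,s)$. Since $V$ is locally Lipschitz, linearity is equivalent to differentiability. Under the independence hypothesis, distinct multipliers give distinct values of $L_2$. ■

The independence hypothesis holds when each constraint has its own right-hand side parameter.

## 5.2 Kinked Objectives

For Lipschitz objectives in constrained problems, the exact formula in [18, Corollary 10] requires a unique multiplier at each solution. Proposition 5 removes this requirement for a class of quasiconcave objectives with kinks.

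**Corollary 11** *Let Assumptions 1 and 2 hold, except that $f=\min_lf^l$ for finitely many $C^1$ functions $f^l$. Suppose that (C1) or (C2) holds, and that $f(\cdot,s')$ is quasiconcave on $A$ for $s'$ near $s$. At each $(a^*,s)$ with $a^*\in A^*(s)$, suppose that the derivatives of the $f^l$ are Dini continuous, and that some $y$ has $f^l_1y>0$ for every active piece. Then (4.3.1) holds with*

$$L=\sum_l\nu_lf^l-\lambda^Tg-\mu^Th,$$

*where the multiplier now includes a probability vector $\nu$ on the active pieces.*

**Proof.** Rewrite the problem as maximizing $v$ subject to $v\le f^l(a,s)$ for all $l$, the original constraints, and a slack lower bound on $v$. Proposition 3 applies to this program. It gives the required lower bound and shows that $\theta=D^+V(s;d)$ is finite.

Take $t_k$ and $a_k\to a^*$ as in the proof of Theorem 7, and fix $\varepsilon>0$. The system

$$V(0)+(\theta-\varepsilon)t-f^l(a,t)\le0\quad\text{for all }l$$

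has convex solution sets, satisfies MFCQ at $(a^*,0)$, and is satisfied by $(a_k,t_k)$ for large $k$. By Proposition 5(ii), each active piece satisfies

$$(\theta-\varepsilon)t_k\le f^l_1(a_k-a^*)+t_kf^l_2+o(t_k).$$

For any multiplier $(\nu,\lambda,\mu)$, average these inequalities with weights $\nu$, and apply Proposition 5 to the original constraints. This gives $\theta-\varepsilon\le L_2\cdot d$. Let $\varepsilon\downarrow0$. ■

Here the Dini condition cannot be weakened even for a linear budget.

**Example:** (*A consumer facing fixed prices.*) With the tariffs of Theorem 8, put

$$u(a)=2-\max_ig^i\big((2,2)-a\big).$$

This utility is strictly increasing and quasiconcave on $\mathbf R^2$. It is the minimum of three $C^1$ functions whose gradients have modulus $\omega$ at $(1,1)$. Let $v(s)$ be its maximum subject to $a\ge0$ and $a_1+a_2\le s$.

By (4.4.9), for small $t\ge0$ the least expenditure that reaches utility $-t$ is $2-t-W(t)$. The function $t+W(t)$ is continuous and strictly increasing, so $v(2-t-W(t))=-t$. Hence $D_+v(2;-1)=-1$ and $D^+v(2;-1)=-1/2$. The marginal utility of income does not exist from the left, although the only binding constraint is linear.

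# 6 APPENDIX: Mathematical Terminology

The *lower and upper Dini derivatives* $D_+V(s;d)$ and $D^+V(s;d)$ are the lower and upper limits of $(V(s+td)-V(s))/t$ as $t\downarrow0$. When they agree, their common value is the *directional derivative* $V'(s;d)$.

A function on a convex set is *quasiconcave* if its upper level sets are convex, and *quasiconvex* if its negative is quasiconcave. It has one of these properties *near* a point if it has it on a ball about that point. If $f$ is differentiable and quasiconcave and $f(b)\ge f(a)$, then $\nabla f(a)(b-a)\ge0$, as one sees by differentiating along the segment $[a,b]$.

For a modulus $\omega$, concavity implies that $\omega(r)/r$ is nonincreasing. In particular, $\omega(cr)\le c\,\omega(r)$ for $c\ge1$.
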